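# On exact lower bounds for robust trend estimation with completely monotone long-memory correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian long memory, robust local polynomial $M$-estimators lose no asymptotic efficiency relative to least squares. This paper determines how well any estimator can do when $k$ of the $n$ observations are replaced by outliers that may depend on the data. The errors are Gaussian with completely monotone correlations, which includes FARIMA$(0,d,0)$ with $0<d<\frac12$. Accuracy is measured by confidence limits for the trend at an interior or boundary point, uniformly over a Taylor class. For $k=o(n)$, the minimax accuracy is found with its exact constant. If, in addition, the outliers dominate the noise, the second-order term is also found. For smoothness at most one, this expansion extends to every proportion of outliers below one half, and a running median attains both terms. The lower bounds rest on a coupling that turns a long-memory series into a smoothly shifted one by changing essentially no more observations than the marginal distributions require.

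## 1 Introduction

### 1.1 The model

Consider a series
$$y_i=g(t_i)+X_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1}$$
where $X_i$ is a centred stationary Gaussian process with variance one. Throughout, its correlations are assumed to satisfy
$$\rho(j)=\int_{[0,1)}\omega^{|j|}\mu(d\omega),\qquad c\,\delta^{1-2d}\le\mu([1-\delta,1))\le C\delta^{1-2d}\quad(0<\delta\le1), \tag{2}$$
for a probability measure $\mu$ and some $0<d<\frac12$. Such completely monotone correlations arise by aggregating autoregressions (Granger 1980). The FARIMA$(0,d,0)$ process corresponds to $\mu=\mathrm{Beta}(d,1-2d)$.

Fix $t_0\in[0,1]$ and $\beta,L>0$, and let $q$ be the largest integer below $\beta$. All polynomials in this paper have degree at most $q$. The class $\mathcal G$ (Sacks and Ylvisaker 1978) consists of the functions $g$ for which some polynomial $P_g$ satisfies
$$|g(t)-P_g(t)|\le L|t-t_0|^\beta\qquad(0\le t\le1).$$

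Instead of $y$, one observes an arbitrary $y^*$ with $H(y,y^*)\le k$, where $H$ counts the coordinates in which two vectors differ. An estimator $T$ is any function from $\mathbb R^n$ to $[-\infty,\infty]$. Fix $0<\alpha<\frac12$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density.

Following Huber (1968), the *accuracy* $R_n(T)$ is the infimum of all $r$ such that, for every $g\in\mathcal G$, each of the events
$$\{T(y^*)>g(t_0)+r\text{ for some }y^*\},\qquad\{T(y^*)<g(t_0)-r\text{ for some }y^*\}$$
has outer probability at most $\alpha$. The minimax accuracy is $R_n^*=\inf_TR_n(T)$.

### 1.2 Local polynomial $M$-smoothing and lower bounds

Beran, Feng, Ghosh and Sibbertsen (2002), extending Beran (1991), showed that local polynomial $M$-estimators share the asymptotic variance of least squares under Gaussian long memory. Their local $L_1$ fit therefore gains robustness at no cost in variance. Whether another procedure could resist outliers better was not addressed.

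For independent data, the median has minimax bias (Huber 1964). The lower bound treats one observation at a time. This argument fails for a time series, because the contaminated series must agree in their *joint* distribution. Indeed, optimal robust procedures for autoregressions use several consecutive observations (Künsch 1984).

Without outliers, Hall and Hart (1990) obtained optimal rates under long memory, and Donoho (1994) developed the theory of linear functionals in convex Gaussian models. With data-dependent outliers, Zhao and Wan (2023) and Li and Neykov (2026) obtained minimax rates for nonparametric regression, in part up to logarithms. These last two papers assume independent observations and do not give constants. To our knowledge, no exact bound was available for long memory with unrestricted replacement outliers.

### 1.3 An example

Let the trend be constant and the errors FARIMA$(0,0.3,0)$, and let 10% of the observations be replaced. The sample median has accuracy
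$$\Phi^{-1}(0.6)+(z+o(1))\,\mathrm{sd}(\bar X_n).$$
There seems to be room for improving both terms. The median ignores the information that neighbours carry about a suspicious value. Moreover, the sample mean is not asymptotically efficient under long memory (Adenstedt 1974). This suggests two questions:

1. Can knowledge of the dependence reduce the effect of the outliers?
2. Can the least squares variance be improved upon without increasing that effect?

In this example, the answer to both is no (Corollary 1).

## 2 Definition of the estimators

Write $e_i=L|t_i-t_0|^\beta$ and
$$b=\max\Big\{n^{-\frac{1-2d}{2\beta+1-2d}},\ (k/n)^{\frac1{\beta+1}}\Big\},\quad N=nb,\quad a=b^\beta,\quad\tau=N^{d-\frac12},\quad x_i=\frac{t_i-t_0}b .$$
Then $a=\max(\tau,k/N)$. The two terms defining $b$ agree when $k$ equals
$$k_0=n^{\beta(1+2d)/(2\beta+1-2d)}.$$

Weights $w\in\mathbb R^n$ are *admissible* if $\sum w_iP(t_i)=P(t_0)$ for all polynomials $P$. A sequence of weights is *regular* if, for some fixed $M$, $w_i=0$ for $|x_i|>M$ and $\|w\|_\infty\le M/N$. Put
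$$B(w)=\sum e_i|w_i|,\qquad S(w)=\mathrm{sd}\Big(\sum w_iX_i\Big).$$

Let $\tilde P$ be a local $L_1$ fit, that is, a minimizer of $\sum_{|x_i|\le M_0}|y_i^*-P(t_i)|$ for a fixed $M_0>0$. The *sign smoother* with weights $w$ is
$$T_w=\tilde P(t_0)+\sqrt{\pi/2}\,\sum_iw_i\,\mathrm{sgn}\{y_i^*-\tilde P(t_i)\}, \tag{3}$$
where each $\mathrm{sgn}(0)$ may be given any value in $[-1,1]$.

## 3 Asymptotic minimax accuracy

### 3.1 A coupling

Let $\Sigma$ be the covariance matrix of $(X_1,\dots,X_n)$. For $h\in\mathbb R^n$, extended by zeros, define
$$\Psi(h)=\sum_i\{\Phi(|h_i|)-\tfrac12\},\qquad\|h\|_V=\sum_{i\in\mathbb Z}|h_{i+1}-h_i| .$$
Every coupling of $V\sim\mathcal N(h,\Sigma)$ and $V'\sim\mathcal N(-h,\Sigma)$ has $EH(V,V')\ge2\Psi(h)$, because of the marginal distributions alone. The following result shows that the dependence adds almost nothing to this.

**Theorem 1.** *Assume (2), and let $\nu=d(\frac12-d)$. If $h$ vanishes outside an interval of $N\ge1$ indices, there is a coupling with*
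$$E\{H(V,V')-2\Psi(h)\}_+\le C(1+\|h\|_V)\,N^{\frac12+d-\nu},$$
*where $C$ depends only on $\mu$.*

Here $N$ is arbitrary. For bounded $\|h\|_V$, the error is of smaller order than the standard deviation $N^{1/2+d}$ of a partial sum. This is what makes second-order results possible.

The construction uses the cluster representation of Edwards and Sokal (1988), in the form known for Gaussian fields (Sheffield 2005, Lupu 2016). Its one-point probabilities appear as the percolation function in Drewitz, Prévost and Rodriguez (2023). What is added here is the treatment of general shifts, with an error below the long-memory fluctuations, and the statistical consequences.

### 3.2 The leading term

Define
$$A_n=\min_{w\ \mathrm{admissible}}\big\{B(w)+zS(w)+\sqrt{2\pi}\,k\|w\|_\infty\big\}. \tag{4}$$

**Theorem 2.** *Assume (2) and $k=o(n)$. Then $A_n\asymp a$ and*
$$R_n^*=(1+o(1))A_n .$$
*For every $\varepsilon>0$, there are regular admissible weights with $R_n(T_w)\le(1+\varepsilon)A_n$ for all large $n$.*

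Thus $R_n^*$ is of order $n^{-\beta(1-2d)/(2\beta+1-2d)}+(k/n)^{\beta/(\beta+1)}$. The constant $\sqrt{2\pi}$ in (4) is the range of the influence function of the median. It cannot be reduced, however strong the memory.

### 3.3 The second term

For a polynomial $P$, let $m_i(P)=(|P(t_i)|-e_i)_+$. Let $s_i(P)$ be the sign of $P(t_i)$ if $m_i(P)>0$, and zero otherwise. Put
$$v_i(P)=s_i(P)\varphi\{m_i(P)\},\qquad\Psi_n(P)=\Psi\{m(P)\},\qquad c_n=\max\{P(t_0):\Psi_n(P)\le k\}.$$
The number $c_n$ does not involve the correlations. Let $P_n$ be a maximizer, $v^*=v(P_n)$ and $w^*=v^*/\sum v_i^*$.

**Theorem 3.** *Assume (2), $k/k_0\to\infty$, and one of the following:*

*(a) $\beta\le1$, and $k\le p_0n$ for a fixed $p_0<\frac12$;*

*(b) $\beta>0$ is arbitrary, and $k=o(n)$.*

*Then $c_n\asymp a$, $S(w^*)\asymp\tau=o(a)$, and*
$$R_n^*=c_n+(z+o(1))\,S(w^*). \tag{5}$$
*In case (a), the median of $\{y_i^*:e_i<c_n\}$ attains (5).*

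**Corollary 1.** *Assume (2), and let $\mathcal G$ be replaced by the class of constant functions. If $k/n^{1/2+d}\to\infty$ and $k\le p_0n$ with $p_0<\frac12$, then*
$$R_n^*=\Phi^{-1}\Big(\frac12+\frac kn\Big)+(z+o(1))\,\mathrm{sd}(\bar X_n),$$
*and the sample median attains this expansion.*

Without outliers, the best linear unbiased estimator improves on the least squares variance. With sufficiently many outliers, that variance becomes a lower bound for all estimators, in the sense of Corollary 1.

## 4 Effect of outliers on the bandwidth

At interior points, the rectangular kernel used by Beran et al. (2002) turns out to be optimal once outliers dominate.

**Corollary 2.** *Assume (2), $\beta\le2$, $0<t_0<1$, $k/k_0\to\infty$ and $k=o(n)$. Put*
$$b_{opt}=\Big\{\frac{\sqrt{2\pi}\,(\beta+1)}{2\beta L}\cdot\frac kn\Big\}^{1/(\beta+1)}.$$
*Then $R_n^*\sim Lb_{opt}^\beta$, and the local $L_1$ fit of degree $q$ with rectangular kernel and bandwidth $b_{opt}$ has accuracy $(1+o(1))R_n^*$. Moreover, $S(w^*)$ in (5) is asymptotically equal to the standard deviation of the least squares fit with the same kernel and bandwidth.*

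This bandwidth does not depend on $d$, and it grows with the proportion of outliers. By contrast, Beran et al. (2002) found that the least squares bandwidth shrinks when standardized independent outliers are mixed into a long-memory series.

## 5 Final remarks

Condition (2) cannot be replaced by a condition on the pole of the spectral density alone. Let $X=\sqrt{0.1}\,X'+\sqrt{0.9}\,X''$, with independent standardized components, where $X'$ is FARIMA$(0,d,0)$ and $X''$ is AR(1) with coefficient $-0.9$. Then $\rho(1)<-\frac12$, so the mean of two neighbours has standard deviation $\sigma_2<\frac12$. For a constant trend and $k/n\to p<\frac14$, the ergodic theorem shows that the median of non-overlapping pair means has limiting accuracy at most $\sigma_2\Phi^{-1}(\frac12+2p)$. For small $p$, this is less than $\Phi^{-1}(\frac12+p)$.

The lower bounds use outliers that depend on the clean series. They make no claim about the independent outliers simulated by Beran et al. (2002). The variance, $\rho$, $k$, $\beta$ and $L$ are treated as known. The estimator in Theorem 3(b) is defined by inverting tests and is not intended for computation. A fixed proportion of outliers with $\beta>1$ is not covered.

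## 6 Appendix

### 6.1 Preliminaries

Integration by parts in (2) gives $\rho(j)\le C(1+|j|)^{2d-1}$. The spectral density is
$$f(\lambda)=\frac1{2\pi}\int\frac{1-\omega^2}{|1-\omega e^{i\lambda}|^2}\,\mu(d\omega).$$
For $\delta=|\lambda|/\pi$ and a small fixed $\eta$, the interval $[1-\delta,1-\eta\delta)$ has mass at least $c\delta^{1-2d}$, and the integrand is at least $c/\delta$ on it. Hence $f(\lambda)\ge c|\lambda|^{-2d}$.

For an interval $I$ of integers and finitely supported $v$, it follows that
$$S(v)^2\le C|I|^{2d}\|v\|_1\|v\|_\infty\quad\text{if }v\text{ vanishes outside }I, \tag{6}$$
$$\Big|\sum_{i\in I}v_i\Big|\le C|I|^{\frac12-d}S(v). \tag{7}$$
Inequality (7) is Cauchy–Schwarz in the frequency domain, since $\int_{-\pi}^\pi\min(|I|,\pi/|\lambda|)^2|\lambda|^{2d}d\lambda\le C|I|^{1-2d}$.

Fix $\delta_0$ with $\mu([0,1-\delta_0))\ge\frac12$, and put $\delta=\delta_0N^{-(1+d)/2}$. Write $X=Y+Z$, with independent stationary Gaussian components, where $Y$ has covariances
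$$\gamma(j)=\int_{[0,1-\delta)}\omega^{|j|}\mu(d\omega).$$
Let $\Gamma$ be the $n\times n$ covariance matrix of $Y$, $\sigma^2=\gamma(0)\ge\frac12$, and $\Lambda=\sum_{j\in\mathbb Z}\gamma(j)$. Summing geometric series and using (2),
$$1-\sigma^2\le C\delta^{1-2d},\qquad\Lambda\le C\delta^{-2d},\qquad\sum_j|j|\gamma(j)\le\Lambda/\delta .$$
The eigenvalues of $\Gamma$ lie in $[\delta_0/4,\Lambda]$. Therefore $Y=U+Y'$, where $U$ is white noise of variance $\delta_0/4$ and is independent of $Y'$. The choice of $\delta$ gives
$$N\delta^{1-2d}+\delta^{-1}+(N\Lambda)^{1/2}\le CN^{\frac12+d-\nu}. \tag{8}$$

### 6.2 The coupling

**Lemma 1.** *The off-diagonal entries of $\Gamma^{-1}$ are nonpositive.*

*Proof.* The Fourier series of $\gamma$ equals $1/\chi(1-\cos\lambda)$, where
$$\frac1{\chi(x)}=\int_{[0,1-\delta)}\frac{1-\omega^2}{(1-\omega)^2+2\omega x}\,\mu(d\omega)$$
is a Stieltjes function. The reciprocal of a nonzero Stieltjes function is a Bernstein function (Schilling, Song and Vondraček 2012, Theorem 7.3). That is,
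$$\chi(x)=\chi(0)+c'x+\int_0^\infty(1-e^{-xs})\,\mathfrak m(ds)$$
with $c'\ge0$ and a nonnegative measure $\mathfrak m$. Expanding the exponential gives
$$\chi(1-\cos\lambda)=\chi(1)-\sum_{l\ge1}\chi_l\cos^l\lambda,\qquad\chi_l\ge0,\qquad\sum_l\chi_l=\chi(1)-1/\Lambda .$$
So the covariance operator of $Y$ on $\ell^2(\mathbb Z)$ has inverse $\chi(1)(\mathrm{Id}-\Pi)$, where $\Pi$ has nonnegative entries and norm less than one. With $A=\{1,\dots,n\}$, the Schur complement formula gives
$$\Gamma^{-1}=\chi(1)\Big\{\mathrm{Id}-\Pi_{AA}-\Pi_{AA^c}\sum_{l\ge0}(\Pi_{A^cA^c})^l\,\Pi_{A^cA}\Big\}.\qquad\square$$

**Lemma 2.** *If $\Gamma^{-1}h\ge0$ coordinatewise, there is a coupling of $V\sim\mathcal N(h,\Gamma)$ and $V'\sim\mathcal N(-h,\Gamma)$ such that, for each $i$, either $V_i'=V_i$, or $V_i>0$ and $V_i'=-V_i$.*

*Proof.* Let $J=\Gamma^{-1}$. Add a vertex $0$ with value $v_0=1$. Put $a_{0i}=(Jh)_i$, and $a_{ij}=-J_{ij}$ for $1\le i<j$. All these numbers are nonnegative. The density of $V$ is proportional to
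$$\exp\Big(-\tfrac12\sum_{i\ge1}J_{ii}v_i^2+\sum_{0\le i<j}a_{ij}v_iv_j\Big).$$
Given $V=v$, open the edges $\{i,j\}$ independently with probabilities $1-\exp\{-2a_{ij}(v_iv_j)_+\}$. The joint density of $V$ and the set of open edges is proportional to
$$e^{-\frac12\sum J_{ii}v_i^2}\prod_{\rm open}2\sinh(a_{ij}|v_iv_j|)1\{v_iv_j>0\}\prod_{\rm closed}e^{-a_{ij}|v_iv_j|}.$$
This density is unchanged if all coordinates outside the open cluster of $0$ change sign. Changing these signs, and then all signs, therefore gives a vector $V'\sim\mathcal N(-h,\Gamma)$. It equals $V$ outside the cluster and $-V$ on it. On the cluster, $V$ is positive. $\square$

**Proof of Theorem 1.** Let $I$ be the interval, and let $h_+,h_-$ be the positive and negative parts of $h$. Put $h^1=\Gamma h_+/\Lambda$ and $h^2=\Gamma h_-/\Lambda$. Lemma 2 applies to both. They are restrictions of convolutions with the probability vector $\gamma/\Lambda$, so
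$$\|h^1-h_+\|_1+\|h^2-h_-\|_1\le2\|h\|_V/\delta. \tag{9}$$
We couple five Gaussian vectors with covariance $\Gamma$ and successive means
$$h,\qquad h^1-h^2,\qquad-h^1-h^2,\qquad-h^1+h^2,\qquad-h .$$

In the first and last steps, keep $Y'$ fixed and couple the shifted coordinates of $U$ maximally and independently. By (9), the expected number of changes is at most $C\|h\|_V/\delta$.

In the second step, use the pair $(V,V')$ of Lemma 2 for $h^1$, translated by $-h^2$. Coordinate $i$ changes exactly when $V_i>0>V_i'$. This has probability $2\Phi(h_i^1/\sigma)-1$. By (9), the expected number of changes outside $I$ is at most $C\|h\|_V/\delta$. The expected number inside $I$ is at most
$$2\Psi(h_+)+C\|h\|_V/\delta+C\delta^{1-2d}\|h\|_1 .$$
Almost surely, the number of changes inside $I$ equals
$$\sum_{i\in I}1\{V_i>0\}-\sum_{i\in I}1\{V_i'>0\}.$$
By the Hermite expansion, the correlation between functions of two jointly normal variables is at most their absolute correlation. Each of the two sums therefore has variance at most $CN\Lambda$.

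The third step is the same, with $h^2$ and $h_-$. Glue the four couplings together, and add one independent copy of $Z$ to both ends. The assertion follows from $\Psi(h_+)+\Psi(h_-)=\Psi(h)$, $\|h\|_1\le N\|h\|_V$ and (8). $\square$

The next lemma converts a coupling into a lower bound. The link between adversarial testing and transport is known; see Bhagoji, Cullina and Mittal (2019).

**Lemma 3.** *Let $g\in\mathcal G$ and $g(t_i)=h_i+u_i$, where $u'\Sigma^{-1}u\le z_1^2$ and $0\le z_1<z$. Suppose that a coupling of $\mathcal N(h,\Sigma)$ and $\mathcal N(-h,\Sigma)$ has $P(H>2k)<2\Phi(z-z_1)-1$. Then $R_n^*\ge g(t_0)$.*

*Proof.* Suppose that $R_n(T)<g(t_0)$. Then there is a Borel set $E_+$ with $P(X+h+u\in E_+)\ge1-\alpha$ such that $T>0$ at all points within distance $k$ of $E_+$. Since $-g\in\mathcal G$, there is a corresponding set $E_-$ for $X-h-u$, with $T<0$. The distance between $E_+$ and $E_-$ exceeds $2k$.

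By the Neyman–Pearson lemma, $P(X+h\in E_+)$ and $P(X-h\in E_-)$ are both at least $\Phi(z-z_1)$. Every coupling thus has $P(H>2k)\ge2\Phi(z-z_1)-1$, a contradiction. $\square$

### 6.3 Linearization

Part (i) below is a version of the reduction principle of Dehling and Taqqu (1989).

**Lemma 4.** *Fix $M$. Let $I$ be an interval of at most $MN$ indices, with $N\to\infty$. All vectors below vanish outside $I$.*

*(i) Uniformly over deterministic families of at most $N^M$ pairs $(v,m)$ with $\|v\|_\infty\le M$,*
$$\max_{(v,m)}\Big|\sum v_i\{1(X_i<m_i)-\Phi(m_i)+\varphi(m_i)X_i\}\Big|=o_P(N^{\frac12+d}).$$

*(ii) For $1/N\le\eta\le1$, the supremum of $|v'X|$ over $\|v\|_V\le M$ and $\|v\|_1\le M\eta N$ has expectation at most $C\eta^dN^{\frac12+d}$.*

*Proof.* (i) Write $X=U+Y'+Z$. By Hoeffding's inequality and a union bound, the indicators may be replaced by their conditional means given $(Y',Z)$, with error $O_P\{(N\log N)^{1/2}\}$.

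The resulting sum is a $C\sqrt N$-Lipschitz function of $Y'$, whose covariance matrix has norm at most $\Lambda$. By Gaussian concentration, it may be replaced by $\sum v_i\Phi\{(m_i-Z_i)/\sigma\}$, with error $O_P\{(N\Lambda\log N)^{1/2}\}$. Uniformly in $m$,
$$\Phi\{(m-Z_i)/\sigma\}=\Phi(m)-\varphi(m)Z_i+O(Z_i^2+1-\sigma).$$
The remainders sum to $O_P(N\delta^{1-2d})$. Finally, the maximum of $|\sum v_i\varphi(m_i)Y_i|$ is $O_P\{(N\Lambda\log N)^{1/2}\}$. Now apply (8).

(ii) Cover $I$ by $O(1/\eta)$ disjoint blocks of length $\ell=\lceil\eta N\rceil$. Let $\Omega$ be the largest absolute partial sum of $X$ within a block. Summation by parts gives $|v'X|\le\Omega(\|v\|_1/\ell+2\|v\|_V)$.

Sums of $j$ consecutive terms have second moment at most $Cj^{1+2d}$. Since the exponent exceeds one, the maximal partial sum obeys the same bound (Móricz 1976, Theorem 1). Hence $E\Omega^2\le C\eta^{-1}\ell^{1+2d}$. $\square$

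**Lemma 5.** *If $k=o(n)$ and $w$ is regular and admissible, then*
$$R_n(T_w)\le B(w)+zS(w)+\sqrt{2\pi}\,k\|w\|_\infty+o(a).$$

*Proof.* Put $\mathbf x_i=(1,x_i,\dots,x_i^q)'$ and $g_i^\circ=g(t_i)-P_g(t_i)$. Parametrize polynomials by $P_\theta(t_i)=P_g(t_i)+a\theta'\mathbf x_i$. For any regular $w$ and fixed $K$, uniformly in $g$,
$$\sup_{|\theta|\le K}\Big|\sum w_i\big[\sqrt{\pi/2}\,\mathrm{sgn}\{y_i-P_\theta(t_i)\}-X_i-g_i^\circ+a\theta'\mathbf x_i\big]\Big|=o_P(a). \tag{10}$$
For fixed $\theta$, this follows from Lemma 4(i), because $g_i^\circ-a\theta'\mathbf x_i=O(a)$ on the support of $w$, and $\tau\le a\to0$. For uniformity, treat $w_+$ and $w_-$ separately. Take a finite $\varepsilon$-net of values of $\theta$, and bracket by shifts of $\pm C\varepsilon a$, using the monotonicity of the sign. This also covers ties.

Replacing $y$ by $y^*$ changes the sum in (10) by at most $\sqrt{2\pi}\,k\|w\|_\infty=O(a)$.

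Apply this with $w_i=x_i^j1\{|x_i|\le M_0\}/N$, for $0\le j\le q$. The matrix $N^{-1}\sum_{|x_i|\le M_0}\mathbf x_i\mathbf x_i'$ is uniformly positive definite, and $w'X=O_P(a)$ by (6). So, on the sphere $|\theta|=K$, the inner product of $\theta$ with any subgradient of the $L_1$ criterion is at least a positive multiple of
$$cK^2a-K\,O_P(a)-o_P(a),$$
where the $O_P$ term does not depend on $K$ or $y^*$. By convexity, $\tilde P=P_\theta$ with $\theta=O_P(1)$, uniformly in $g$ and $y^*$.

Now use (10) with the given admissible weights. The terms in $\theta$ cancel, and
$$\sup_{y^*}|T_w(y^*)-g(t_0)-w'X|\le B(w)+\sqrt{2\pi}\,k\|w\|_\infty+o_P(a).$$
Since $w'X$ is normal with standard deviation $S(w)=O(a)$, the lemma follows. $\square$

### 6.4 Proof of Theorem 2

**Order of $A_n$.** The least squares weights on $|x_i|\le1$ give $A_n\le Ca$. Conversely, let $w$ be admissible. If $\sum_{|x_i|>1}|w_i|\ge\frac12$, then $B(w)\ge La/2$. Otherwise $\sum_{|x_i|\le1}w_i\ge\frac12$, so that $\|w\|_\infty\ge c/N$ and, by (7), $S(w)\ge c\tau$. Hence $A_n\asymp a$.

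**Regular weights.** Suppose $t_0\ge\frac12$; otherwise reverse the direction of the averages below. For small $\eta$ and large $M$, let $\ell=\lceil\eta N\rceil$. Extend $w$ by zeros, define $x_i$ for all $i\in\mathbb Z$, and put
$$\bar w_i=\frac1\ell\sum_{s=0}^{\ell-1}w_{i+s},\qquad|w|_*=\max_{|x_i|\le M}|\bar w_i| .$$
Let $A_n^*\le A_n$ be the minimum in (4) with $\|w\|_\infty$ replaced by $|w|_*$. We claim that, given $\varepsilon>0$, one can choose $\eta$ and $M$ so that, for large $n$, some regular admissible $w^\circ$ satisfies
$$B(w^\circ)+zS(w^\circ)+\sqrt{2\pi}\,k\|w^\circ\|_\infty\le A_n^*+\varepsilon a. \tag{11}$$

Let $w$ attain $A_n^*$. Each of its three terms is at most $Ca$. Here and in the rest of this step, $C$ does not depend on $\eta$ or $M$. Write $\bar d=\frac12+d$. Then
$$|w|_*\le C\eta^{-\bar d}/N .$$
This follows from (7) if $a=\tau$, and from $k|w|_*\le Ca$ if $a=k/N$.

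By stationarity, $S(\bar w)\le S(w)$. Splitting the sum at $|x_i|=\eta^{\bar d}$ gives
$$\sum|\bar w_i||x_i|^\beta\le C\eta^{\beta\bar d}+(1-\eta^{1-\bar d})^{-\beta}\sum|w_i||x_i|^\beta .$$
By admissibility, $\sum\bar w_ix_i^j=1\{j=0\}+O(\eta)$ for $j\le q$.

Now set $\bar w_i=0$ for $|x_i|>M$. The result is supported in $\{1,\dots,n\}$ for large $n$, and its supremum norm is $|w|_*$. The moments change by at most $CM^{q-\beta}$. The deleted part is a sum of vectors $w_j\ell^{-1}1_{I_j}$ with $|x_j|>M-1$, where $I_j$ lies in an interval of length $\ell$. By (6), deleting it changes $S$ by at most $CM^{-\beta}\eta^{d-1/2}a$.

Finally, restore admissibility by adding a polynomial in $x_i$ on $|x_i|\le1$. This correction has supremum norm at most $C(\eta+M^{q-\beta})/N$. It changes each of the three terms by at most $C(\eta+M^{q-\beta})a$. Choosing $\eta$ small, and then $M$ large, proves (11).

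Lemma 5 and (11) give the upper bound and the statement about $T_w$. They also give $A_n\le A_n^*+\varepsilon a$.

**Lower bound.** We use the duality argument of Donoho (1994), with one additional summand. Let $\mathcal C$ be the set of vectors $u+h-g^\circ$ such that

- $u'\Sigma^{-1}u\le z^2$ and $|g_i^\circ|\le e_i$;
- $h=\sum_{|x_i|\le M}\lambda_i\ell^{-1}1_{[i,i+\ell-1]\cap[1,n]}$, with $\sum|\lambda_i|\le\sqrt{2\pi}\,k$.

This is a symmetric convex body with support function $B(w)+zS(w)+\sqrt{2\pi}\,k|w|_*$. The admissible weights are exactly the linear extensions of the functional $P\mapsto P(t_0)$. By the Hahn–Banach theorem, some polynomial $P$ has $(P(t_i))_i\in\mathcal C$ and $P(t_0)=A_n^*$.

Define $g=P+g^\circ$ at the design points, and $g=P$ elsewhere. Then $g\in\mathcal G$, $g(t_0)=A_n^*$ and $g(t_i)=u_i+h_i$. The vector $h$ is supported by $O(N)$ consecutive indices, and $\|h\|_V=O(k/N)=O(1)$. Also,
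$$\Psi\{(1-\varepsilon)h\}\le(1-\varepsilon)\|h\|_1/\sqrt{2\pi}\le(1-\varepsilon)k .$$

Passing to subsequences, it suffices to consider two cases.

If $k\ge cN^{1/2+d}$, Theorem 1 and Markov's inequality give a coupling for $(1-\varepsilon)h$ with $P(H>2k)\to0$. Lemma 3, applied to $(1-\varepsilon)g$, yields $R_n^*\ge(1-\varepsilon)A_n^*$ for large $n$.

If $k=o(N^{1/2+d})$, then $b$ and $a$ are the same as for $k=0$. For $k=0$ we have $h=0$, and Lemma 3 applies with the identity coupling. Thus $R_n^*\ge A_n|_{k=0}$. The regular weights in (11) for $k=0$ satisfy $k\|w^\circ\|_\infty=o(a)$. Hence $A_n\le A_n|_{k=0}+\varepsilon a+o(a)$.

Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

### 6.5 Proof of Theorem 3

Here $a=k/N$ and $\tau=o(a)$. In case (a), we also allow $L=0$, with $b=1$, $N=n$, $a=k/n$ and $k/n^{1/2+d}\to\infty$.

**Step 1: the maximizer.** Write $P_n(t)=aQ_n\{(t-t_0)/b\}$. We establish the following facts:

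1. The polynomials $Q_n$ are bounded, and $c_n\asymp a$.
2. The vector $v^*$ is supported by $O(N)$ consecutive indices, $\|v^*\|_V=O(1)$, and $\sum v_i^*\asymp N$.
3. For each fixed $C$, only $o(N)$ indices satisfy $\big||P_n(t_i)|-e_i\big|\le C\tau$.

By (6) and (7), these imply $S(w^*)\asymp\tau$.

In case (a), $P_n=c_n\le L+\Phi^{-1}(\frac12+p_0)$. If $L>0$, then $k=\Psi_n(c_n)\asymp nc_n^{1+1/\beta}$. If $L=0$, then $k\asymp nc_n$. In both cases $c_n\asymp a$, and the interval $W=\{i:e_i<c_n\}$ has size of order $N$. Facts 1–3 follow.

In case (b), let $D=\mathbb R$ if $0<t_0<1$, and let $D$ be the appropriate half-line otherwise. Uniformly over bounded sets of polynomials $Q$,
$$\frac1k\Psi_n\Big\{aQ\Big(\frac{\cdot-t_0}b\Big)\Big\}\to\Psi_\infty(Q)=\varphi(0)\int_D(|Q(x)|-L|x|^\beta)_+\,dx .$$
The limit is convex and has compact level sets. Since $\Psi_n$ is nondecreasing along rays, the sets $\{\Psi_n\le2k\}$ are uniformly bounded after rescaling. Let $c^*>0$ be the maximum of $Q(0)$ subject to $\Psi_\infty(Q)\le1$, and let $\mathcal Q$ be the set of maximizers. Then $c_n/a\to c^*$, and $Q_n$ approaches $\mathcal Q$.

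Put $s_Q(x)=\mathrm{sgn}\,Q(x)\cdot1\{|Q(x)|>L|x|^\beta\}$. By Rolle's theorem, each equation $Q(x)=\pm L|x|^\beta$ has at most $q+1$ roots on each half-line. Hence $s_Q$ has a bounded number of jumps and depends continuously on $Q$ in $L^1(D)$. It follows that $\Psi_\infty$ is continuously differentiable, with derivative $\tilde Q\mapsto\varphi(0)\int s_Q\tilde Q$.

The set $\mathcal Q$ is convex, and $\Psi_\infty=1$ on it. The convex integrand must therefore be affine along each segment in $\mathcal Q$, for almost every $x$. So $s_Q$ is almost everywhere the same function $s^*$ for all $Q\in\mathcal Q$. The Lagrange condition at a maximizer gives
$$\int_Ds^*\tilde Q=\tilde Q(0)\int_Ds^*\quad\text{for all polynomials }\tilde Q,\qquad\int_Ds^*>0. \tag{12}$$
Positivity holds because $\int s^*Q>0$ for $Q\in\mathcal Q$.

Consequently, for any sequence of polynomials $\Delta_n$ whose rescaled versions approach $\mathcal Q$,
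$$\sum_i|v_i(\Delta_n)-\varphi(0)s^*(x_i)|=o(N). \tag{13}$$
This gives facts 1 and 2. Fact 3 follows from $\tau=o(a)$ and the finiteness of the sets of roots, by passing to convergent subsequences of $Q_n$.

**Step 2: the lower bound.** Fix $0<z_2<z_1<z$, and put
$$u=z_1\Sigma w^*/S(w^*),\qquad P=P_n+z_2S(w^*).$$
Then $u'\Sigma^{-1}u=z_1^2$, $u'w^*=z_1S(w^*)$ and $\|u\|_\infty=O(\tau)$. Since $\|w^*\|_V=O(1/N)$, the variation of $u$ over any $O(N)$ consecutive indices is $O(\tau)$. Define
$$h_i=\mathrm{sgn}\{P(t_i)-u_i\}\,(|P(t_i)-u_i|-e_i)_+ .$$
This vector is supported by $O(N)$ consecutive indices, and $\|h\|_V=O(1)$. Let $g(t_i)=h_i+u_i$, and $g=P$ elsewhere. Then $g\in\mathcal G$ and $g(t_0)=c_n+z_2S(w^*)$.

Expand each summand of $\Psi(h)$ around $P_n(t_i)$. The $o(N)$ indices in fact 3 contribute an error of $O(\tau)$ each. The other $O(N)$ relevant indices contribute $O(\tau^2)$ each. Hence
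$$\Psi(h)=\Psi_n(P_n)+\sum v_i^*\{z_2S(w^*)-u_i\}+o(N\tau)\le k-cN^{\frac12+d}$$
for large $n$. Theorem 1 and Markov's inequality give a coupling with $P(H>2k)\to0$. By Lemma 3, $R_n^*\ge c_n+z_2S(w^*)$ for large $n$. Now let $z_2\uparrow z$.

**Step 3: the upper bound in case (a).** Let $r=c_n+(z+\varepsilon)S(w^*)$. Suppose that the median of $\{y_i^*:i\in W\}$ exceeds $g(t_0)+r$. Then at least $|W|/2-k$ indices in $W$ have $X_i>r-e_i$. Thus
$$\sum_{i\in W}\{1(X_i<r-e_i)-\tfrac12\}\le k .$$
By Lemma 4(i), (6) and Taylor expansion, the left side equals
$$k+\{(z+\varepsilon)S(w^*)-X'w^*\}\sum v_i^*+o_P(N\tau).$$
The probability of the event therefore tends to $1-\Phi(z+\varepsilon)<\alpha$. The lower tail is symmetric.

**Step 4: the upper bound in case (b).** We invert tests, in the spirit of Donoho and Liu (1991). Keep $r$ as in Step 3. For a polynomial $\Delta$ and $\xi\in\mathbb R^n$, put
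$$F_\Delta(\xi)=\sum_{i:\,s_i(\Delta)\ne0}\big[1\{s_i(\Delta)\xi_i<m_i(\Delta)\}-\tfrac12\big].$$
Let $\mathcal D$ consist of all $\Delta$ with $\Psi_n(\Delta)=2k$, together with all $\Delta$ with $\Delta(t_0)=r$ and $\Psi_n(\Delta)\le2k$. Every $\Delta$ with $\Delta(t_0)>r$ has a multiple $\lambda\Delta\in\mathcal D$ with $0<\lambda\le1$. Define
$$E=\{\xi:F_\Delta(\xi)>k\text{ for all }\Delta\in\mathcal D\},$$
$$T(y^*)=r+\inf\{\tilde g(t_0):\tilde g\in\mathcal G,\ H(y^*,\tilde g+\xi)\le k\text{ for some }\xi\in E\},$$
where $\tilde g$ is identified with its values at the design points.

If $X\in E$, then $T(y^*)\le g(t_0)+r$. Suppose next that $-X\in E$ and $T(y^*)<g(t_0)-r$. Then some $\tilde g\in\mathcal G$ and $\xi\in E$ satisfy
$$H(g+X,\tilde g+\xi)\le2k,\qquad g(t_0)-\tilde g(t_0)>2r .$$
Let $s,m$ belong to a multiple of $(P_g-P_{\tilde g})/2$ in $\mathcal D$, as above. Where $s_i\ne0$, we have $s_i(g-\tilde g)(t_i)\ge2m_i$. Since $\xi$ and $-X$ lie in $E$, more than $2k$ of these indices satisfy both $s_i\xi_i<m_i$ and $-s_iX_i<m_i$. At each of them, $g+X$ and $\tilde g+\xi$ differ. This is a contradiction.

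Because $X$ is symmetric, it remains to show that $P(X\in E)>1-\alpha$ for large $n$.

The rescaled set $\mathcal D$ is bounded. Round each $m_i(\Delta)$ down to a multiple of $1/N$. The signs and the rounded values are determined by $O(N^2)$ hyperplanes in $\mathbb R^{q+1}$, so they take polynomially many values. Rounding does not increase $F_\Delta$, and it changes the mean and the linear term by $O_P(1)$. Lemma 4(i) therefore gives, uniformly over $\mathcal D$,
$$F_\Delta(X)\ge\Psi_n(\Delta)-v(\Delta)'X-o_P(N\tau). \tag{14}$$
By Lemma 4(ii), $v(\Delta)'X=O_P(N\tau)$ uniformly. Choose $\eta_n\to0$ with $\eta_nk/(N\tau)\to\infty$. With probability tending to one, $F_\Delta(X)>k$ for all $\Delta\in\mathcal D$ with $\Psi_n(\Delta)\ge(1+\eta_n)k$.

The remaining $\Delta$ have $\Delta(t_0)=r$, and their rescaled versions approach $\mathcal Q$ uniformly. By (13) and Lemma 4(ii), $v(\Delta)'X=X'v^*+o_P(N\tau)$ uniformly over them. The definition of $c_n$ and continuity imply $\Psi_n(c_n\Delta/r)\ge k$. Using (12) and (13),
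$$\Psi_n(\Delta)-k\ge\int_{c_n/r}^1\sum_iv_i(\lambda\Delta)\Delta(t_i)\,d\lambda=(r-c_n)\sum v_i^*+o(N\tau).$$
Thus (14) becomes
$$F_\Delta(X)-k\ge\{(z+\varepsilon)S(w^*)-X'w^*\}\sum v_i^*-o_P(N\tau).$$
Hence $\liminf P(X\in E)\ge\Phi(z+\varepsilon)>1-\alpha$. $\square$

### 6.6 Proofs of the corollaries

Corollary 1 is the case $L=0$ in Section 6.5. There $c_n=\Phi^{-1}(\frac12+k/n)$ and $w_i^*=1/n$.

For Corollary 2, note that $q\le1$ and $D=\mathbb R$. By symmetry and convexity, $\mathcal Q$ contains a constant $c^*=Lx_*^\beta$. The equation $\Psi_\infty(c^*)=1$ reads
$$\frac{2\beta L}{\beta+1}\,x_*^{\beta+1}=\sqrt{2\pi},$$
so that $b_{opt}=x_*b$. Theorem 3 gives $R_n^*\sim ac^*=Lb_{opt}^\beta$.

The function $s^*$ is the indicator of $[-x_*,x_*]$. The least squares weights $w$ on this window equal $(1+o(1))/(2nb_{opt})$ uniformly. By (13) and (6), $S(w^*)\sim S(w)$.

Finally, take $M_0=x_*$ in (3). On the window, $w_i$ is a polynomial in $x_i$. The subgradient equations of the $L_1$ fit therefore make the sum in (3) vanish, for a suitable choice of the values $\mathrm{sgn}(0)$. Hence $T_w=\tilde P(t_0)$. By Lemma 5, its accuracy is at most
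$$\frac{Lb_{opt}^\beta}{\beta+1}+\frac{\sqrt{2\pi}\,k}{2nb_{opt}}+o(a)=Lb_{opt}^\beta+o(a).\qquad\square$$

## 7 References

Adenstedt, R.K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* **2**, 1095–1107.

Beran, J. (1991). M estimators of location for Gaussian and related processes with slowly decaying serial correlations. *J. Amer. Statist. Assoc.* **86**, 704–708.

Beran, J., Feng, Y., Ghosh, S. and Sibbertsen, P. (2002). On robust local polynomial estimation with long-memory errors. *Int. J. Forecasting* **18**, 227–241.

Bhagoji, A.N., Cullina, D. and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. *Advances in Neural Information Processing Systems* **32**.

Dehling, H. and Taqqu, M.S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.* **17**, 1767–1783.

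Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

Drewitz, A., Prévost, A. and Rodriguez, P.-F. (2023). Critical exponents for a percolation model on transient graphs. *Invent. Math.* **232**, 229–299.

Edwards, R.G. and Sokal, A.D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* **38**, 2009–2012.

Granger, C.W.J. (1980). Long memory relationships and the aggregation of dynamic models. *J. Econometrics* **14**, 227–238.

Hall, P. and Hart, J.D. (1990). Nonparametric regression with long-range dependence. *Stochastic Process. Appl.* **36**, 339–351.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

Huber, P.J. (1968). Robust confidence limits. *Z. Wahrsch. verw. Gebiete* **10**, 269–278.

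Künsch, H. (1984). Infinitesimal robustness for autoregressive processes. *Ann. Statist.* **12**, 843–863.

Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Lupu, T. (2016). From loop clusters and random interlacements to the free field. *Ann. Probab.* **44**, 2117–2146.

Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. verw. Gebiete* **35**, 299–314.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6**, 1122–1137.

Schilling, R.L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, Berlin.

Sheffield, S. (2005). Random surfaces. *Astérisque* **304**.

Zhao, P. and Wan, Z. (2023). Robust nonparametric regression under poisoning attack. arXiv:2305.16771.
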